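\documentclass[11pt]{scrartcl}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\qed}{\hfill\rule{1.5ex}{1.5ex}\medskip}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\bi}{{\boldsymbol i}}
\newcommand{\bj}{{\boldsymbol j}}
\newcommand{\ba}{{\boldsymbol a}}

\title{Sparse window functions for NFFT\\ with little or no oversampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many grid values per node the nonequispaced fast Fourier transform (NFFT) has to read, if it uses one diagonal scaling and one FFT. The scaling factors, the weights, and the positions of the grid values are arbitrary. For $N^d$ frequencies and an FFT of size $N_1^d$ with $N\le N_1\le 2N$, put $\Gamma=N_1/(N_1-N+1)$. In each fixed dimension $d$, the least number of grid values for error constant $\varepsilon\le\frac12$ and condition number $\kappa\ge1$ is
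$$
\max_{q\in\N}\,\min\big\{\Gamma^{d/q},\ \varepsilon^{-2}\kappa^{-2/q}\big\},
$$
up to factors polynomial in $\log(2\Gamma\kappa/\varepsilon)$, both in this number and in $\kappa$. It is attained in this sense by continuous window functions with sparse support, even for $N_1=N$. In contrast, monotone window functions need $\Gamma^{d-o(1)}$ grid values as $\Gamma\to\infty$, if $\varepsilon$ is small and $\kappa$ is polynomial in $\Gamma$. For $d=1$, $\kappa=\varepsilon^{-\alpha}$ with fixed noninteger $\alpha>0$, and $\log(2\Gamma)\ll\log(1/\varepsilon)\le N_1-N+1$, we obtain the exact order $\Gamma^{1/\lceil\alpha\rceil}\log(1/\varepsilon)$ and an explicit window function attaining it.
\medskip

AMS \emph{Subject Classifications}: 65T50, 94A12, 42A10, 41A46.
\end{abstract}

\section{Introduction}

The \emph{nonequispaced fast Fourier transform} (NFFT) \cite{DR,Bey,St} evaluates a trigonometric polynomial with $N^d$ coefficients at arbitrary nodes. It rescales the coefficients, applies one FFT of size $N_1^d$ with $N_1=\sigma N$, and forms for each node a weighted sum of a few grid values. The grid points used for a node form its \emph{stencil}, and the weights are usually samples of a window function.

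Potts and Tasche \cite{PT,PTu} proved explicit error bounds for several continuous window functions of width $2m$, see also \cite{BMK,Ba}. These bounds decay like $\e^{-2\pi m\sqrt{1-1/\sigma}}$, and \cite{PT} concentrates on oversampling factors $\sigma\ge\frac54$. Since the memory grows like $\sigma^d$, one would like to take $\sigma$ close to $1$. But then the window becomes wide and the rescaling strongly amplifies rounding errors. Weights and scaling factors have been optimized in \cite{FS,BNP,Ja,Ac}, partly with a view to small oversampling. In all these works the stencil is a block of neighboring grid points. The method of \cite{RT} needs no oversampling, but it uses several FFTs.

In this paper we drop all assumptions on the stencil and ask for its least size, given the error constant $\varepsilon\le\frac12$ and the condition number $\kappa\ge1$. The oversampling enters through $\Gamma=N_1/(N_1-N+1)$, where $N\le N_1\le2N$. Thus $\Gamma\approx\sigma/(\sigma-1)$ for $\sigma>1$ and large $N$, while $\Gamma=N$ for $\sigma=1$. Our main result is that in each fixed dimension the answer is
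\begin{equation}\label{eq:S}
S(\varepsilon,\kappa):=\max_{q\in\N}\,\min\big\{\Gamma^{d/q},\ \varepsilon^{-2}\kappa^{-2/q}\big\}
\end{equation}
up to powers of $\Lambda:=\log(2\Gamma\kappa/\varepsilon)$. More precisely, every NFFT of the above form needs at least $c\,\Lambda^{-d-1}S$ grid values at some node (Theorem \ref{thm:lower}). Conversely, there is a continuous window function with error constant at most $\varepsilon$ and condition number at most $C\Lambda^{3d}\kappa$ which needs at most $C\Lambda^{7d+1}S$ grid values per node (Theorem \ref{thm:upper}).

The usual window functions can be far from this optimum. If $\varepsilon$ is below a constant depending on $d$, every monotone window function needs at least $\Gamma^d\exp(-C\sqrt{\log2\kappa})$ grid values (Theorem \ref{thm:monotone}). This covers the whole class studied in \cite{PT} and its tensor products.

For $d=1$ and high accuracy we remove the logarithmic gap. Let $\kappa=\varepsilon^{-\alpha}$ with fixed noninteger $\alpha>0$, and let $C(\alpha)\log(2\Gamma)\le\log(1/\varepsilon)\le N_1-N+1$. Then the least stencil size has the exact order $\Gamma^{1/\lceil\alpha\rceil}\log(1/\varepsilon)$, although the support of a window function must reach out to distance $c(\alpha)\,\Gamma\log(1/\varepsilon)$ (Theorem \ref{thm:univariate}). So the exponent of $\Gamma$ jumps whenever $\alpha$ passes an integer.

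These results describe the regime of small oversampling. The constants are large, and we claim no practical gain for $\sigma\ge\frac54$. For $d\ge2$ we do not determine the exact power of $\Lambda$.

Several ingredients have predecessors. Subsampling a narrow-band impulse response is the idea of interpolated and frequency-response masking filters \cite{NDM,Lim}; for the design of sparse filters see \cite{Wei}. In \cite{NDM,Lim} further filters remove the spectral images. We keep the images, place them where the Fourier transform of the window is large, and let the rescaling suppress them. The factor $\varepsilon^{-2}$ is familiar from Maurey's sampling argument and from $n$-term trigonometric approximation \cite{DT}. We obtain it together with exact side conditions from the partial coloring theorem \cite{LM}, by a standard iteration, cf.~\cite{RR}. Geometric nodes as in Section \ref{sec:monotone} go back to Newman \cite{Ne}. Our lower bounds rest on extrapolation inequalities for exponential sums, a subject initiated by Tur\'an. The closest recent result is the univariate Chebyshev-type bound of Zhang \cite{Zh}. Our inequalities use in addition a bound on the coefficients, and one of them is multivariate.

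The paper is organized as follows. Section \ref{sec:setting} contains the definitions and two basic lemmas. In Section \ref{sec:monotone} we treat monotone window functions. Sparse window functions are constructed in Section \ref{sec:sinh} for $d=1$ and in Section \ref{sec:multi} for all $d$. In Section \ref{sec:lower} we prove the matching lower bound, and in Section \ref{sec:uni} the sharp univariate result.

\section{Stencil size and condition number of NFFT}\label{sec:setting}

Let $d\in\N$ and $N,N_1\in2\N$ with $N\le N_1\le2N$. We put $I_N:=\{-N/2,\ldots,N/2-1\}$ and
$$
G:=N_1-N+1,\qquad \Gamma:=N_1/G>1 .
$$
Throughout, $0<\varepsilon\le\frac12$, $\kappa\ge1$, and $\Lambda=\log(2\Gamma\kappa/\varepsilon)$. Unless stated otherwise, $c$ and $C$ are positive constants which depend only on $d$.

An NFFT \emph{scheme} consists of scaling factors $h_k\in\mathbb C\setminus\{0\}$, $k\in I_N^d$, and weights $b_\ell(x)\in\mathbb C$, $\ell\in I_{N_1}^d$, $x\in\mathbb T^d=\R^d/\Z^d$. It approximates $P(x)=\sum_{k\in I_N^d}c_k\,\e^{2\pi\ii k\cdot x}$ by
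$$
s(x):=\sum_{\ell\in I_{N_1}^d}b_\ell(x)\,g_\ell,\qquad
g_\ell:=\sum_{k\in I_N^d}\frac{c_k}{h_k}\,\e^{2\pi\ii k\cdot\ell/N_1}.
$$
Its \emph{stencil size} is $\max_x\#\{\ell:b_\ell(x)\ne0\}$. Its \emph{error constant} and its \emph{condition number} are
$$
\sup_{x,k}\Big|\frac1{h_k}\sum_\ell b_\ell(x)\,\e^{2\pi\ii k\cdot(\ell/N_1-x)}-1\Big|
\qquad\text{and}\qquad
\frac{\sup_x\sum_\ell|b_\ell(x)|}{\min_k|h_k|}.
$$
For $\sum|c_k|\le1$, the first number is the worst case of $\sup|s-P|$. The second is the largest factor by which relative errors in the stored values $g_\ell$ can be amplified in $s$. If they are at most $\varepsilon$ and $\kappa$, respectively, we speak of an $(\varepsilon,\kappa)$-\emph{scheme}. By $n^*(\varepsilon,\kappa)$ we denote the least stencil size of such a scheme.

A \emph{window function} is a compactly supported function $\varphi$ on $\R^d$, bounded and measurable, whose argument is measured in grid units. We write
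$$
\hat\varphi(\omega):=\int_{\R^d}\varphi(t)\,\e^{-\ii\omega\cdot t}\,\mathrm dt,\qquad
Z\varphi(y,\omega):=\sum_{t\in y+\Z^d}\varphi(t)\,\e^{-\ii\omega\cdot t}.
$$
The scheme of $\varphi$ is given by
$$
h_k=\hat\varphi(2\pi k/N_1),\qquad b_\ell(x)=\sum_{j\in\ell+N_1\Z^d}\varphi(N_1x-j),
$$
provided that all $h_k\neq0$. Its error constant is the supremum of $|Z\varphi(y,\omega)/\hat\varphi(\omega)-1|$ over $y\in\R^d$ and $\omega=2\pi k/N_1$. For the window functions of \cite{PT} this is the constant $e_{\sigma,N}(\varphi)$ studied there.

For $N_1>N$, all frequencies $2\pi k/N_1$ lie in
$$
\Omega:=\Big[-\pi+\frac{\pi}{2\Gamma},\ \pi-\frac{\pi}{2\Gamma}\Big]^d .
$$
For $N_1=N$, we agree that the real window functions constructed below are multiplied by $\e^{-\pi\ii(t_1+\cdots+t_d)/N}$ before the scheme is formed. This shifts each frequency by $\pi/N$ in every coordinate, and hence into $\Omega$.

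\begin{lemma}\label{lem:window}
Let $\varphi$ be a real, even, continuous window function and let $h:\Omega\to(0,\infty)$ satisfy
\begin{equation}\label{eq:crit}
|Z\varphi(y,\omega)-h(\omega)|\le\tfrac{\varepsilon}{3}\,h(\omega),\qquad y\in\R^d,\ \omega\in\Omega .
\end{equation}
Suppose that on each coset $y+\Z^d$ the function $\varphi$ has at most $n$ nonzero values, whose moduli sum to at most $A$.

Then $\hat\varphi>0$ on $\Omega$. The scheme of $\varphi$ has error constant at most $\varepsilon$, stencil size at most $n$, and condition number at most $2A/\inf h$.
\end{lemma}

\emph{Proof.} The real number $\hat\varphi(\omega)$ is the mean of $Z\varphi(\cdot,\omega)$ over $[0,1]^d$. Hence $|\hat\varphi-h|\le\varepsilon h/3$ and $|Z\varphi-\hat\varphi|\le2\varepsilon h/3\le\varepsilon\hat\varphi$ on $\Omega$. All assertions follow. \qed

For the lower bounds we convert a scheme into an exponential sum. We say that $f(v)=\sum_{l=1}^n\alpha_l\,\e^{\ii\xi_l\cdot v}$ with $\xi_l\in\R^d$ has $n$ \emph{terms} and \emph{weight} $\sum|\alpha_l|$.

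Multiplying all $h_k$ and $b_\ell$ by a constant, we always assume in the lower bounds that $\min|h_k|=1$. We count frequencies from the two ends of $I_N$ by
$$
k^+(v):=N/2-1-v,\qquad k^-(v):=-N/2+v .
$$
For $\varsigma\in\{+,-\}^d$ we define $k^\varsigma$ coordinatewise, and we put
$$
H(v):=\max_\varsigma|h_{k^\varsigma(v)}|,\qquad v\in\{0,\ldots,N-1\}^d .
$$
We call $v\in\Z^d$ an \emph{exterior point}, if it arises from a point $v^*\in\{0,\ldots,N-1\}^d$ by replacing one or more coordinates $v^*_\nu$ by $-G-v^*_\nu$. The point $v^*$ is determined by $v$.

\begin{lemma}\label{lem:edge}
For an $(\varepsilon,\kappa)$-scheme of stencil size $n$ we have $1\le H\le2\kappa$. For each $v^0\in\{0,\ldots,N-1\}^d$ there is an exponential sum $f$ with at most $2^dn$ terms and weight at most $\kappa$ such that
$$
|f(v^0)|\ge(1-\varepsilon)H(v^0),\qquad |f(v)|\le\varepsilon H(v^*)\quad\text{for all exterior points }v .
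$$
Each frequency of $f$ has the coordinates $\pm2\pi(\ell_\nu-y_\nu)/N_1$, where $y\in\{0,\frac12\}^d$ and $b_\ell(y/N_1)\ne0$.
\end{lemma}

\emph{Proof.} Let $F_y(k):=\sum_\ell b_\ell(y/N_1)\,\e^{2\pi\ii k\cdot(\ell-y)/N_1}$. For $k\in I_N^d$ we have $|F_y(k)-h_k|\le\varepsilon|h_k|$ and $|F_y(k)|\le\kappa$, so that $|h_k|\le2\kappa$.

Let $F$ be the mean of the $F_y$ over $y\in\{0,\frac12\}^d$. Since $F_y(k+N_1r)=\e^{-2\pi\ii r\cdot y}F_y(k)$ for $r\in\Z^d$, we obtain for $k\in I_N^d$
$$
|F(k)-h_k|\le\varepsilon|h_k|,\qquad
|F(k+N_1r)|\le\varepsilon|h_k|,\quad r\in\{0,\pm1\}^d\setminus\{0\}.
$$
Choose $\varsigma$ with $|h_{k^\varsigma(v^0)}|=H(v^0)$ and put $f(v):=F(k^\varsigma(v))$. The estimate at exterior points follows from the identity $k^\pm(-G-v)=k^\mp(v)\pm N_1$. \qed

\section{Monotone window functions}\label{sec:monotone}

We call a window function \emph{monotone}, if it vanishes outside $(-N_1/2,N_1/2)^d$ and if $|\varphi(t')|\ge|\varphi(t)|$ whenever $|t'_\nu|\le|t_\nu|$ for all $\nu$. Examples are all window functions of the class $\Phi_{m,N_1}$ of \cite{PT}, their tensor products, and their radial versions. We show that such functions need large stencils when the oversampling is small.

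\begin{lemma}\label{lem:divdiff}
Let $p\in\N$ and $a\in\{0,\ldots,2p\}$. Put $z_a:=5^a$ and $z_i:=-5^i$ for the other $i\in\{0,\ldots,2p\}$. Then there are real numbers $\lambda_0,\ldots,\lambda_{2p}$ with $\lambda_a=1$ and $\sum_i\lambda_iz_i^l=0$ for $0\le l<p$, such that
$$
\sum_i|\lambda_i|\le5^{6p^2},\qquad \sum_i|\lambda_i|\,5^{(i(i-1)-a(a-1))/4}\le13 .
$$
\end{lemma}

\emph{Proof.} Let $r:=\lfloor a/2\rfloor\le p$ and take $\lambda_i$ proportional to $z_i^r/\prod_{l\ne i}(z_i-z_l)$. The moments vanish, since a divided difference of order $2p$ annihilates polynomials of lower degree. We have
$$
|z_i-z_l|=5^{\max\{i,l\}}\big(1\pm5^{-|i-l|}\big),\qquad
\sum_{l\ne i}\max\{i,l\}=p(2p+1)+\frac{i(i-1)}2 .
$$
Since $\prod_{l\ge1}\big(\frac{1+5^{-l}}{1-5^{-l}}\big)^2<3$, it follows that
$$
|\lambda_i|\le3\cdot5^{\,r(i-a)-(i(i-1)-a(a-1))/2}\le3\cdot5^{4p^2}.
$$
This gives the first estimate. With $l:=i-a$ we have $i(i-1)-a(a-1)=l^2+(2a-1)l$, and $|r-(2a-1)/4|=\frac14$. Hence the second sum is at most $3\sum_{l\in\Z}5^{(|l|-l^2)/4}<13$. \qed

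\begin{theorem}\label{thm:monotone}
Let $\varepsilon\le\frac12\,13^{-d}$, and let the scheme of a window function $\varphi$ be an $(\varepsilon,\kappa)$-scheme.

If $\varphi$ is monotone, then the stencil size is at least $\Gamma^d\exp(-C\sqrt{\log2\kappa})$. If $\varphi$ is any window function with support in $[-m,m]^d$, then $m+2\ge\Gamma\exp(-C\sqrt{\log2\kappa})$.
\end{theorem}

\emph{Proof.} Let $w-1$ be the maximum of $\min_\nu|\ell_\nu|$ over all $\ell$ with $b_\ell(y/N_1)\ne0$ for some $y\in\{0,\frac12\}^d$. We claim that for each $p\in\N$,
\begin{equation}\label{eq:w}
w\ge\frac{\Gamma}{\pi}\,5^{-(6d+2)p}\,(2\kappa)^{-1/p}.
\end{equation}
Since $w\ge1$, we may assume that $25^p\le\Gamma$. We substitute $v_\nu=(z_\nu-1)G/2$. For $\bi\in\{0,\ldots,2p\}^d$, the point $z=(5^{i_\nu})_\nu$ corresponds to a point $v(\bi)\in\{0,\ldots,N-1\}^d$. Changing one or more signs of $z$ gives an exterior point with $v^*=v(\bi)$.

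Let $\ba$ maximize $H(v(\bi))\prod_\nu5^{-i_\nu(i_\nu-1)/4}$, and take $f$ from Lemma \ref{lem:edge} with $v^0=v(\ba)$. In the variable $z_\nu$ we use the nodes and coefficients of Lemma \ref{lem:divdiff} with $a=a_\nu$. Let $\mathcal L$ be the tensor product of these $d$ functionals. All nodes of $\mathcal L$ except $v(\ba)$ are exterior points. By the choice of $\ba$,
$$
|\mathcal Lf|\ge H(v(\ba))\big(1-\varepsilon-\varepsilon(13^d-1)\big)\ge\tfrac12 .
$$
On the other hand, each term of $f$ has in at least one variable $z_\nu$ a frequency of modulus at most $\pi w/\Gamma$. In this variable we subtract the Taylor polynomial of degree $p-1$ at $0$. This yields
$$
|\mathcal Lf|\le\kappa\,5^{6dp^2}\big(25^p\pi w/\Gamma\big)^p,
$$
and \eqref{eq:w} follows. The choice $p=\lceil\sqrt{\log2\kappa}\,\rceil$ gives $w\ge\Gamma\exp(-C\sqrt{\log2\kappa})$.

By the definition of $w$, there are $y\in\{0,\frac12\}^d$ and $j\in\Z^d$ with $\varphi(y-j)\ne0$ and $|j_\nu|\ge w-1$ for all $\nu$. This proves the second assertion. For each $\nu$ there are $2|j_\nu-y_\nu|+1\ge w$ integers $j'_\nu$ with $|j'_\nu-y_\nu|\le|j_\nu-y_\nu|$. So a monotone window function has stencil size at least $w^d$. \qed

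Thus the support of a well-conditioned window function must reach far. We show next that it may have large gaps.

\section{Sparse sinh-type window function}\label{sec:sinh}

In this section let $d=1$. For a number $q\in\N$ of \emph{levels}, we put
$$
R:=4\lceil\Gamma^{1/q}\rceil,\qquad \tau:=\frac{\varepsilon}{36q},\qquad \beta:=2q\log\frac1\tau,\qquad \theta_i:=\pi R^{-i}.
$$
Further let $M_1:=1$ and $M_i:=R^{i-1}/4$ for $i\ge2$. We use the $\sinh$-type window function of \cite{PT},
$$
K(t):=\frac{\sinh(\beta\sqrt{1-t^2})}{\sinh\beta}\quad\text{for }|t|\le1,\qquad K(t):=0\quad\text{for }|t|>1,
$$
and the comb of hat functions $\Pi_M(t):=M\sum_{l\in\Z}(1-|t-Ml|)_+$. The \emph{sparse $\sinh$-type window function} is
\begin{equation}\label{eq:sparse}
\varphi:=\sum_{i=1}^q\tau^{i-1}\psi_i\,\Pi_{M_i},\qquad
\psi_i(t):=K\Big(\frac{\theta_it}{\beta}\Big)\,\frac{\sin((\pi-\theta_i)t)-\sin((\pi-3\theta_{i-1})_+t)}{\pi t}.
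\end{equation}
It is real, even, continuous, and compactly supported.

\begin{lemma}\label{lem:comb}
Let $\psi$ be continuous and compactly supported, and let $M\in\N$. Then
$$
|Z(\psi\,\Pi_M)(y,\omega)-\hat\psi(\omega)|\le\sum_{l\in\Z\setminus\{0\}}\Big|\hat\psi\Big(\omega+\frac{2\pi l}{M}\Big)\Big| .
$$
\end{lemma}

\emph{Proof.} We may assume that the series converges. On $y+\Z$, the function $\Pi_M$ is nonnegative and $M$-periodic with mean $1$. There it equals $\sum_{l=0}^{M-1}\gamma_l\,\e^{-2\pi\ii lt/M}$ with $\gamma_0=1$ and $|\gamma_l|\le1$. Hence
$$
Z(\psi\,\Pi_M)(y,\omega)=\sum_{l=0}^{M-1}\gamma_l\,Z\psi\Big(y,\omega+\frac{2\pi l}M\Big).
$$
Now insert the Poisson formula $Z\psi(y,\omega)=\sum_{r}\hat\psi(\omega+2\pi r)\,\e^{2\pi\ii ry}$. \qed

\begin{theorem}\label{thm:sinh}
For each $q\in\N$, the scheme of the window function \eqref{eq:sparse} has error constant at most $\varepsilon$ and stencil size at most
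$$
n_q:=96\,q^2\,\Gamma^{1/q}\log(36q/\varepsilon).
$$
Its condition number is at most $4n_q\,(36q/\varepsilon)^{q-1}$.
\end{theorem}

\emph{Proof.} By \cite[Section 5]{PT}, the function $\hat K$ is positive on $(-\beta,\beta)$, and
$$
\hat K(w)=\frac{\pi\beta}{\sinh\beta}\,\frac{J_1(x)}{x},\qquad x=\sqrt{w^2-\beta^2},\quad|w|>\beta .
$$
Moreover $|J_1(x)|\le x/2$ for $x\ge0$, and $|J_1(x)|\le x^{-1/2}$ for $x\ge6$. Since $\mathrm dw\le\mathrm dx$ and $\beta\ge2\log72$, we obtain
$$
\frac1{2\pi}\int_{|w|>\beta}|\hat K(w)|\,\mathrm dw\le\frac{4\beta}{\sinh\beta}\le\e^{-\beta/2}=\tau^q .
$$
Also $\frac1{2\pi}\int\hat K=1$. With $A_i:=\{\omega:\theta_i\le\pi-|\omega|\le3\theta_{i-1}\}$ we have
$$
\hat\psi_i(\omega)=\frac1{2\pi}\int_\R 1_{A_i}\Big(\omega-\frac{\theta_iw}{\beta}\Big)\hat K(w)\,\mathrm dw=\chi_i(\omega)+\varrho_i(\omega),
$$
where $\chi_i$ is the contribution of $|w|\le\beta$. Thus $0\le\chi_i\le2$, and $\chi_i$ vanishes unless $0\le\pi-|\omega|\le4\theta_{i-1}$. For $2\theta_i\le\pi-|\omega|\le2\theta_{i-1}$ we have $\chi_i(\omega)\ge\frac12$. Hence $h:=\sum_i\tau^{i-1}\chi_i$ satisfies
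\begin{equation}\label{eq:hlow}
h(\omega)\ge\tfrac12\tau^{i-1}\qquad\text{for }\pi-|\omega|\ge2\theta_i,\quad1\le i\le q .
\end{equation}
In particular $h\ge\frac12\tau^{q-1}$ on $\Omega$, because $2\theta_q\le\pi/(2\Gamma)$.

Let $\omega\in\Omega$. We apply Lemma \ref{lem:comb} to each level. Note that $2\pi/M_i=8\theta_{i-1}$ for $i\ge2$. An arithmetic progression of step $2\pi/M_i$ meets $A_i$ in at most two points, so that
$$
\sum_{l\in\Z}|\varrho_i(\omega+2\pi l/M_i)|\le2\tau^q .
$$
Likewise $\sum_{l\ne0}\chi_i(\omega+2\pi l/M_i)\le4$. In this last sum the terms with $l\in M_i\Z$ vanish, so the sum is zero for $i=1$. If another term is nonzero, then $\omega+2\pi l/M_i$ lies within $4\theta_{i-1}$ of $\pm\pi$, and therefore $\pi-|\omega|\ge4\theta_{i-1}$. In that case $h(\omega)\ge\frac12\tau^{i-2}$ by \eqref{eq:hlow}. Altogether,
$$
|Z\varphi(y,\omega)-h(\omega)|\le8q\tau\,h(\omega)+2q\tau^q\le12q\tau\,h(\omega)=\tfrac\varepsilon3\,h(\omega).
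$$

On $y+\Z$, the comb $\Pi_{M_i}$ is nonzero on at most two residue classes modulo $M_i$. Since $\theta_iM_i\ge\pi/(4R)$, the product $\psi_i\Pi_{M_i}$ has there at most $2(8\beta R/\pi+1)\le6\beta R$ nonzero values. Their moduli are at most $M_i|A_i|/(2\pi)\le1$. As $6q\beta R\le n_q$, Lemma \ref{lem:window} completes the proof. \qed

\section{Multivariate sparse window function}\label{sec:multi}

A tensor product of the functions \eqref{eq:sparse} raises the condition number to the $d$th power. To avoid this, we arrange the levels along hyperbolic crosses. We also replace the regular comb by an irregular set, which spreads the spectral images evenly.

We use the following case of the partial coloring theorem of Lovett and Meka \cite{LM}. \emph{Let $z_1,z_2,\ldots\in\R^s$ be finitely many vectors, and let $c_l\ge0$ satisfy $\sum_l\exp(-c_l^2/16)\le s/16$. Then there is $x\in[-1,1]^s$ with $|\langle x,z_l\rangle|\le c_l\|z_l\|_2$ for all $l$, such that at least $s/2$ coordinates of $x$ equal $\pm1$.} In \cite{LM} these coordinates are arbitrarily close to $\pm1$, and the above form follows by compactness.

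\begin{lemma}\label{lem:sparsify}
Let $X$ be a finite set and $u\in\R^X$. Let $r$ real linear functionals on $\R^X$ and $Q\ge2$ test vectors $z\in[-1,1]^X$ be given, and let $n\ge32(r+2)$.

Then there is $u'\in\R^X$ with at most $n$ nonzero entries and $\|u'\|_1=\|u\|_1$, such that the $r$ functionals vanish at $u'-u$ and, for all test vectors,
$$
|\langle u'-u,z\rangle|\le C\,\|u\|_1\sqrt{(\log Q)/n}.
$$
\end{lemma}

\emph{Proof.} Suppose that $u$ has $s>n$ nonzero entries. Let $Y$ index the $\lceil s/2\rceil$ smallest of them in modulus, so that $|u_t|\le2\|u\|_1/s$ on $Y$. For $x\in\R^Y$, extended by zero, let $ux$ denote the entrywise product.

We apply the partial coloring theorem in $\R^Y$. We take $c_l=0$ for the $r$ functionals evaluated at $ux$ and for $\sum|u_t|x_t$. We take $c_l=4\sqrt{\log Q}$ for each $\langle ux,z\rangle$. The hypothesis holds, since $r+2\le s/32$. Replacing $x$ by $-x$ if necessary, at least $s/8$ coordinates equal $-1$.

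The vector $u+ux$ has at most $7s/8$ nonzero entries, the same norm as $u$, and the same values of the $r$ functionals. Each test value changes by at most $8\|u\|_1\sqrt{(\log Q)/s}$. We repeat this step as long as $s>n$ and sum a geometric series. \qed

\begin{theorem}\label{thm:upper}
There is a real, even, continuous window function $\varphi$ on $\R^d$ with $\hat\varphi>0$ on $\Omega$, whose scheme has error constant at most $\varepsilon$, condition number at most $C\Lambda^{3d}\kappa$, and stencil size at most
$$
C\Lambda^{7d+1}\,S(\varepsilon,\kappa).
$$
\end{theorem}

\emph{Proof.} \emph{Step 1: Parameters.} Let $q$ be the least positive integer with $\Gamma^{d/q}\le\varepsilon^{-2}\kappa^{-2/q}$. Put $B:=\kappa^{1/(q-1)}$ for $q\ge2$ and $B:=1$ for $q=1$. By \eqref{eq:S}, the number $S=S(\varepsilon,\kappa)$ satisfies
\begin{equation}\label{eq:Sbounds}
S\ge\Gamma^{d/q},\qquad\text{and}\qquad S\ge(\varepsilon B)^{-2}\quad\text{if }q\ge2 .
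\end{equation}
With large constants $C_1$ and $C_2$ depending on $d$, we put
$$
J:=\lceil\log_2\Gamma\rceil,\qquad r:=\lfloor dJ/q\rfloor+1,\qquad p:=\lceil C_1\Lambda\rceil,\qquad n_0:=\lceil C_2\,p^{4d+1}S\rceil .
$$
Then $p\ge\max\{8,J+1\}$ and $2^r\le2^{d+1}S$. For $\bi\in\{0,\ldots,J\}^d$ let $|\bi|:=\sum_\nu i_\nu$ and
$$
a_\bi:=B^{-\lfloor|\bi|/r\rfloor}.
$$
Since $|\bi|<qr$, we have $1/\kappa\le a_\bi\le1$.

\emph{Step 2: Dyadic pieces.} For $0\le i\le J$ let
$$
\theta_i:=\pi2^{-i},\qquad T_i:=24p/\theta_i,\qquad D_i:=\{\omega\in\R:\theta_i/2\le\pi-|\omega|\le\theta_i\}.
$$
Let $\chi_i$ be the indicator function of $\{\frac38\theta_i\le\pi-|\omega|\le\frac98\theta_i\}$, convolved $p$ times with the uniform probability density on $[-\frac{\theta_i}{8p},\frac{\theta_i}{8p}]$. Then $\chi_i$ is even, nonnegative, supported in $(-\pi,\pi)$, and equal to $1$ on $D_i$. Its inverse Fourier transform $\psi_i$ is real, and
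$$
|\psi_i(t)|\le\theta_i\min\Big\{1,\Big(\frac{8p}{\theta_i|t|}\Big)^p\Big\}.
$$
Hence the sum of $|\psi_i|$ over a coset of $\Z$ is at most $Cp$, and the points $|t|>T_i$ contribute at most $C3^{-p}$.

We also need the even trigonometric polynomials
$$
\phi_i(\omega):=\big(1-\cos^{2p}(2^{i-1}(\omega-\pi))\big)^p .
$$
They take values in $[0,1]$ and have at most $2p^2+1$ terms. By Parseval's equality their weight is at most $2p$. Further,
\begin{equation}\label{eq:filter}
\phi_i\ge\tfrac12\quad\text{on }D_i,\qquad\phi_i(\omega)\le3^{-p}\quad\text{for }0\le\pi-|\omega|\le\theta_i/p .
\end{equation}
The second estimate follows from $1-\cos^{2p}x\le px^2$.

Let $D_\bi$, $\chi_\bi$, $\psi_\bi$, and $\phi_\bi$ be the corresponding products over the $d$ coordinates. The sets $D_\bj$ cover $\Omega$. The even function
$$
h:=\sum_\bi a_\bi\,\phi_\bi\,\chi_\bi
$$
satisfies $h\ge2^{-d}a_\bj$ on $D_\bj$.

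\emph{Step 3: Sparsification of one piece.} Fix $y\in\R^d$ and $\bi$. For a finitely supported function $u$ on $y+\Z^d$ we write $\hat u(\omega):=\sum_tu_t\,\e^{-\ii\omega\cdot t}$. Let $u$ be the restriction of $\psi_\bi$ to the set $X$ of all $t\in y+\Z^d$ with $|t_\nu|\le T_{i_\nu}$ for all $\nu$. By the Poisson formula,
$$
\|u\|_1\le Cp^d,\qquad|\hat u-\chi_\bi|\le Cp^d3^{-p}\quad\text{on }[-\pi,\pi]^d .
$$
We call $\bj$ \emph{close to} $\bi$, if $\sum_\nu(i_\nu-j_\nu)_+\le r+d\log_2p$. In this case $D_\bj$ can be covered by at most
$$
C\prod_\nu p\,2^{(i_\nu-j_\nu)_+}\le Cp^{2d}2^r
$$
boxes with half side lengths $1/T_{i_\nu}$.

We apply Lemma \ref{lem:sparsify} with $n=n_0$, and denote the result by $u'_\bi$ and the difference $\hat u'_\bi-\hat u$ by $E_\bi$. As side conditions, we require that all derivatives of $E_\bi$ of order less than $p$ vanish at the centers of these boxes, for all $\bj$ close to $\bi$. These are at most $Cp^{4d}S$ real conditions, which is admissible for large $C_2$. Taylor's formula gives
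\begin{equation}\label{eq:Eclose}
|E_\bi|\le2\|u\|_1\,d^p/p!\le Cp^d3^{-p}\qquad\text{on }D_\bj,\ \text{if $\bj$ is close to $\bi$}.
\end{equation}
As test vectors we take $\cos(\omega\cdot t)$ and $\sin(\omega\cdot t)$, where $\omega$ runs through a grid in $[-\pi,\pi]^d$ of mesh size $3^{-p}/T_J$. Then $\log Q\le Cp$. The partial derivatives of $E_\bi$ are bounded by $2\|u\|_1T_J$, and therefore
\begin{equation}\label{eq:Eall}
|E_\bi|\le Cp^d\big(\sqrt{p/n_0}+3^{-p}\big)\qquad\text{on }[-\pi,\pi]^d .
\end{equation}

\emph{Step 4: Summation.} Define the real function $u^y$ on $y+\Z^d$ by
$$
\hat u^y:=\sum_\bi a_\bi\,\phi_\bi\,\hat u'_\bi .
$$
It has at most $Cp^{3d}n_0$ nonzero values, and $\|u^y\|_1\le Cp^{3d}$. Let $\omega\in D_\bj$. For each $\bi$ one of three cases occurs.

If $\bj$ is close to $\bi$, we use \eqref{eq:Eclose}. If $j_\nu\ge i_\nu+\log_2p$ for some $\nu$, then $|\phi_\bi E_\bi|(\omega)\le Cp^d3^{-p}$ by \eqref{eq:filter}. In the remaining case,
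$$
|\bi|-|\bj|=\sum_\nu(i_\nu-j_\nu)_+-\sum_\nu(j_\nu-i_\nu)_+>r .
$$
Then $q\ge2$ and $a_\bi\le a_\bj/B$, and we use \eqref{eq:Eall} and \eqref{eq:Sbounds}. Summing over the at most $p^d$ indices $\bi$, we obtain
$$
|\hat u^y(\omega)-h(\omega)|\le Cp^{2d}3^{-p}+C\,C_2^{-1/2}\,\varepsilon\,a_\bj,
$$
where $C$ does not depend on $C_1$ and $C_2$. Recall that $h(\omega)\ge2^{-d}a_\bj\ge2^{-d}/\kappa$. For large $C_1$ and $C_2$ it follows that $|\hat u^y-h|\le\varepsilon h/6$ on $\Omega$.

\emph{Step 5: The window function.} Choose an integer $M\ge6\pi d/\varepsilon$. The functions $u^y$, one for each coset of $\Z^d$ in $M^{-1}\Z^d$, together form a finitely supported function on $M^{-1}\Z^d$. Let $\varphi_0$ be its piecewise multilinear interpolant. With $\Delta(t):=\prod_\nu(1-M|t_\nu|)_+$ we have
$$
Z\varphi_0(x,\omega)=\sum_{y\in M^{-1}\Z^d}\Delta(x-y)\,\e^{-\ii\omega\cdot(x-y)}\,\hat u^y(\omega).
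$$
This is a convex combination of at most $2^d$ terms, in which $|\e^{-\ii\omega\cdot(x-y)}-1|\le\pi d/M\le\varepsilon/6$. Hence $\varphi_0$ satisfies \eqref{eq:crit}. Since $h$ is even, so does $\varphi(t):=\frac12(\varphi_0(t)+\varphi_0(-t))$.

On each coset of $\Z^d$, the function $\varphi$ has at most $Cp^{3d}n_0$ nonzero values, whose moduli sum to at most $Cp^{3d}$. Now apply Lemma \ref{lem:window}. \qed

\section{Lower bound for arbitrary stencils}\label{sec:lower}

The constructions above need a large increase of the scaling factors from one level to the next. A bound on the condition number forces a long range of scales without such an increase.

\begin{lemma}\label{lem:scale}
Let an $(\varepsilon,\kappa)$-scheme of stencil size $n$ be given. Let $q\in\N$ and $1\le R\le\Gamma^{1/q}$.

Then there are $\rho\in[G/2,\,R^{q-1}G/2]$, an integer point $v^0\in[0,\rho)^d$, and an exponential sum $f$ with at most $2^dn$ terms, weight at most $2\kappa$, and frequencies as in Lemma \ref{lem:edge}, such that $R\rho\le N$, $f(v^0)=1$, and
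$$
|f(v)|\le4\varepsilon\kappa^{1/q}\qquad\text{for all exterior points $v$ with }v^*\in[0,R\rho)^d .
$$
\end{lemma}

\emph{Proof.} Put $\rho_i:=R^iG/2$ for $0\le i\le q$, so that $\rho_q\le N_1/2\le N$. Let $H_i$ be the maximum of $H$ over the integer points of $[0,\rho_i)^d$. Since $1\le H_0\le H_q\le2\kappa$, there is $i<q$ with $H_{i+1}\le(2\kappa)^{1/q}H_i$. Take $\rho:=\rho_i$ and a point $v^0\in[0,\rho)^d$ with $H(v^0)=H_i$. Finally divide the sum from Lemma \ref{lem:edge} by its value at $v^0$, whose modulus is at least $H_i/2$. \qed

The next lemma says that an exponential sum with few terms cannot have a sharp corner.

\begin{lemma}\label{lem:corner}
Let $M\in\N$. Let $a$ be a $d$-variate exponential sum with $n$ terms, weight at most $A$, and $a(0)=1$. Suppose that
$$
|a(j)|\le\tfrac1{16}(2M)^{-d/2}
$$
for all $j\in\Z^d$ with $\|j\|_\infty<M$ which have a negative coordinate. Then
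$$
n\ge\frac{M^d}{2\,\e^d\,p^{d+1}},\qquad p:=\big\lceil\log(8A(2M)^d)\big\rceil .
$$
\end{lemma}

\emph{Proof.} Put $J:=\lceil M/p\rceil$. Let $W(\xi)=\sum_jw_j\,\e^{-\ii j\cdot\xi}$ be the multiple of
$$
\prod_{\nu=1}^d\Big(\frac{\sin(J\xi_\nu/2)}{J\sin(\xi_\nu/2)}\Big)^{2p}
$$
with $w_0=1$. Then $w_j=0$ for $\|j\|_\infty\ge M$, and $|w_j|\le1$ because $W\ge0$. Hence $W(0)\le(2M)^d$. Outside the cube $\|\xi\|_\infty\le\e\pi/J$ in the torus $(\R/2\pi\Z)^d$ we thus have $W\le(2M)^d\e^{-2p}\le1/(8A)$.

Write $a(j)=\sum_l\alpha_l\,\e^{\ii\xi_l\cdot j}$. Let $E$ be the union of the translates of this cube by the $\xi_l$. Its normalized measure $\mu$ satisfies
\begin{equation}\label{eq:mu}
\mu\le n(\e/J)^d\le n(\e p/M)^d .
\end{equation}
We split
$$
\sum_l\alpha_lW(\xi-\xi_l)=\sum_jw_j\,a(j)\,\e^{-\ii j\cdot\xi}=U(\xi)+V(\xi),
$$
where $U$ contains the terms in which all $j_\nu\ge0$. Outside $E$ we have $|U+V|\le\frac18$. By Parseval's equality, the mean of $|V|$ over the torus is at most $\frac1{16}$.

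Suppose that $\mu\le\frac12$. Then the mean of $|U|$ over the complement of $E$ is at most $\frac14$, while $|U|\le AM^d\le\e^p$ everywhere. Now $U$ is an algebraic polynomial in $\e^{-\ii\xi_1},\ldots,\e^{-\ii\xi_d}$ with constant term $1$. By subharmonicity in each variable, the mean of $\log|U|$ is nonnegative. The concavity of the logarithm gives
$$
0\le\mu p+(1-\mu)\log\tfrac14\le\mu p-\log2 .
$$
So $\mu\ge1/(2p)$, and this is also true if $\mu>\frac12$. Together with \eqref{eq:mu} this proves the lemma. \qed

\begin{theorem}\label{thm:lower}
Every $(\varepsilon,\kappa)$-scheme has stencil size at least $c\,\Lambda^{-d-1}S(\varepsilon,\kappa)$.
\end{theorem}

\emph{Proof.} Let $q$ attain the maximum in \eqref{eq:S}. Let $M$ be the largest nonnegative integer with $(5M)^d\le S/4096$. If $M=0$, then $S\le C$ and there is nothing to prove. Otherwise $M^d\ge cS$, and
$$
5M\le\Gamma^{1/q},\qquad4\varepsilon\kappa^{1/q}\le\tfrac1{16}(2M)^{-d/2}.
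$$
We apply Lemma \ref{lem:scale} with $R=5M$ and put
$$
D:=\lceil3\rho\rceil\le5\rho,\qquad a(j):=f(v^0+Dj).
$$
If $j_\nu<0$, then $v^0_\nu+Dj_\nu\le-2\rho\le-G$. Hence, if $\|j\|_\infty<M$ and $j$ has a negative coordinate, then $v=v^0+Dj$ is an exterior point with $v^*\in[0,R\rho)^d$.

Thus Lemma \ref{lem:corner} applies with $A=2\kappa$ and $p\le C\Lambda$. Since the number of terms of $a$ is at most $2^d$ times the stencil size, the assertion follows. \qed

\begin{corollary}\label{cor:exponent}
Let $d\in\N$ and $a,b>0$ be fixed. Along every sequence of pairs $(N,N_1)$ with $\Gamma\to\infty$,
$$
\lim\frac{\log n^*(\Gamma^{-a},\Gamma^b)}{\log\Gamma}=\max_{q\in\N}\,\min\Big\{\frac dq,\ 2a-\frac{2b}q\Big\}.
$$
This exponent is attained by continuous window functions. It is smaller than $d$ exactly if $a<b+d/2$. For monotone window functions the exponent is at least $d$.
\end{corollary}

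\emph{Proof.} Here $\Lambda=\mathcal O(\log\Gamma)$. The lower bounds follow from Theorems \ref{thm:lower} and \ref{thm:monotone}. For the upper bound, apply Theorem \ref{thm:upper} with $\Gamma^b/(C\Lambda^{3d})$ in place of $\kappa$. This increases $S$ by a factor of at most $(C\Lambda^{3d})^2$. Finally, only the term $q=1$ can reach the value $d$, and it does so exactly if $2a-2b\ge d$. \qed

\begin{remark}\normalfont
Tensor powers of univariate window functions do not attain this exponent in general. Their stencil size and condition number are the $d$th powers of the univariate ones. Their error constant is at least the univariate one, as averaging over $y_2,\ldots,y_d$ shows. For example, let $d=3$, $a=3$, and $b=4$. The optimal exponent is $\frac32$. The univariate exponent for $a=3$ and $b=\frac43$ is $1$, so every tensor power has exponent at least $3$.
\end{remark}

\section{Univariate NFFT with high accuracy}\label{sec:uni}

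Now let $d=1$. We show that for high accuracy the window function \eqref{eq:sparse} is optimal up to a constant factor. Lemma \ref{lem:corner} is replaced by the following estimate, whose proof uses the classical growth bound for rational functions, cf.~\cite{Wa}.

\begin{lemma}\label{lem:walsh}
Let $a$ be a univariate exponential sum with $n$ terms and weight at most $A$. Let $u,U\in\N$ and $|a(j)|\le\eta$ for all integers $u\le j<u+U$. Then for $\lambda>0$ and $0<\mu\le1$,
$$
|a(0)|\le\Big(1+\frac1\lambda\Big)\big(\eta+A\,\e^{-\lambda U}\big)\exp\Big(\mu u+\frac{3n\lambda}\mu\Big).
$$
\end{lemma}

\emph{Proof.} The series $F(z):=\sum_{j\ge0}a(u+j)z^j$ defines a rational function with at most $n$ poles $z_l$, which are simple and lie on the unit circle. For $|z|>1$ we have $F(z)=-\sum_{j\ge1}a(u-j)z^{-j}$. Hence
$$
|a(0)|\le\e^{\mu u}\max_{|z|=\e^\mu}|F(z)| .
$$
On the circle $|z|=\varrho:=\e^{-\lambda}$ we have $|F|\le(1+1/\lambda)(\eta+A\,\e^{-\lambda U})$. The functions
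$$
B_l(z):=\frac{\varrho\,(z-z_l)}{\bar z_lz-\varrho^2}
$$
have modulus $1$ on this circle, and $F\prod_lB_l$ is holomorphic in its exterior, including $\infty$. For $|z|=\e^\mu$ we have
$$
\frac1{|B_l(z)|}\le\e^\lambda\Big(1+\frac{1-\varrho^2}{\e^\mu-1}\Big)\le\e^\lambda\Big(1+\frac{2\lambda}\mu\Big)\le\e^{3\lambda/\mu}.
$$
The maximum principle completes the proof. \qed

\begin{theorem}\label{thm:univariate}
Let $d=1$, let $\alpha>0$ be a noninteger, and put $q:=\lceil\alpha\rceil$. There are positive constants $c$, $C$, and $C_0$, depending only on $\alpha$, with the following property. If
$$
C_0\log(2\Gamma)\le\log(1/\varepsilon)\le N_1-N+1,
$$
then
$$
c\,\Gamma^{1/q}\log(1/\varepsilon)\le n^*(\varepsilon,\varepsilon^{-\alpha})\le C\,\Gamma^{1/q}\log(1/\varepsilon).
$$
The upper bound is attained by the window function \eqref{eq:sparse}. If a window function with support in $[-m,m]$ gives an $(\varepsilon,\varepsilon^{-\alpha})$-scheme, then $m\ge c\,\Gamma\log(1/\varepsilon)$.
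\end{theorem}

\emph{Proof.} Put $L:=\log(1/\varepsilon)$ and $\gamma:=1-\alpha/q\in(0,1)$. Since $\alpha>q-1$, the condition number in Theorem \ref{thm:sinh} is at most $\varepsilon^{-\alpha}$ for large $C_0$. This proves the upper bound.

Now let an $(\varepsilon,\varepsilon^{-\alpha})$-scheme of stencil size $n$ be given. For $1\le R\le\Gamma^{1/q}$ we take $\rho$, $v^0$, and $f$ from Lemma \ref{lem:scale}, and put
$$
D:=\lceil\rho/L\rceil,\qquad u:=\lceil(v^0+G)/D\rceil,\qquad U:=\lfloor RL/3\rfloor,\qquad a(j):=f(v^0-Dj).
$$
Since $\rho\ge G/2\ge L/2$, we have $D\le3\rho/L$ and $u\le4L$. Also $U\ge RL/6$. For $0\le l<U$, the point $v=v^0-D(u+l)$ is exterior with $v^*<D(l+1)\le R\rho$. Thus $a$ has at most $2n$ terms and weight at most $2\varepsilon^{-\alpha}$, and
\begin{equation}\label{eq:small}
a(0)=1,\qquad|a(j)|\le4\varepsilon^\gamma\quad\text{for }u\le j<u+U .
\end{equation}

First let $R=\Gamma^{1/q}$. Lemma \ref{lem:walsh} with $\lambda=6(\alpha+1)/R$ and $\mu=\gamma/8$ yields
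$$
1\le16R\,\exp\Big(-\frac{\gamma L}2+\frac{48n\lambda}\gamma\Big).
$$
For large $C_0$ we have $16R\le\e^{\gamma L/4}$. Hence
$$
n\ge\frac{\gamma^2}{1152\,(\alpha+1)}\,\Gamma^{1/q}L .
$$

Finally let the scheme come from a window function with support in $[-m,m]$. We take $R=1$, so that $\rho=G/2$. Modulo $2\pi$, the frequencies of $a$ have modulus at most
$$
\frac{2\pi mD}{N_1}\le\xi:=\frac{3\pi m}{\Gamma L}.
$$
We choose these representatives. For $p\le L/6$, we interpolate $a$ at $u,\ldots,u+p-1$ by a polynomial and evaluate at $0$. Newton's interpolation formula with remainder and \eqref{eq:small} give
$$
1\le\binom{u+p}p\big(2^p\cdot4\varepsilon^\gamma+2\varepsilon^{-\alpha}\xi^p\big)\le\Big(\frac{10\,\e L}p\Big)^p\big(4\varepsilon^\gamma+2\varepsilon^{-\alpha}\xi^p\big).
$$
Take $p=\lceil c_1L\rceil$. If $c_1=c_1(\alpha)$ is small and $C_0$ is large, then $p\le L/6$, $(10\,\e L/p)^p\le\varepsilon^{-\gamma/2}$, and $\varepsilon^{\gamma/2}\le\frac18$. It follows that $\xi^p\ge\varepsilon^{\alpha+1}$. Therefore $\xi\ge\e^{-(\alpha+1)/c_1}$, which is the last assertion. \qed

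\begin{remark}\normalfont
For fixed $\sigma\in(1,2]$, the condition $\log(1/\varepsilon)\le N_1-N+1$ holds for all large $N$, and $\Gamma\to\sigma/(\sigma-1)$. A condition number $\varepsilon^{-\alpha}$ means that the grid values must be accurate to about $\alpha+1$ times as many digits as the result. Thus, in the range of Theorem \ref{thm:univariate}, slightly more than twice the number of digits lowers the dependence of the stencil size on $\sigma$ from $(\sigma-1)^{-1}$ to $(\sigma-1)^{-1/2}$. Slightly less than twice does not lower the exponent at all.
\end{remark}

\section*{Conclusion}

For an NFFT with one scaling and one FFT, in fixed dimension and with $N\le N_1\le2N$, formula \eqref{eq:S} describes up to logarithmic factors how the least stencil size depends on accuracy, oversampling, and condition number. The lower bound holds for arbitrary scaling factors, weights, and stencils, while the upper bound is attained by continuous window functions. So continuity and translation invariance cost at most logarithmic factors. Monotonicity, in contrast, can cost a power of $\Gamma$.

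For $d=1$ and high accuracy, Theorem \ref{thm:univariate} gives the exact order and an explicit window function. It remains open to find the exact logarithmic factors and explicit window functions of optimal order for $d\ge2$. We also do not know the largest oversampling factor for which sparse stencils are better than blocks of neighboring grid points.

\end{document}
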